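# The Price of Learning from Reference-Only Samples: Sharp Detection Rates in Two-Sample Testing under Size Asymmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Reference-only two-sample tests learn $L$ scores from a large reference sample and compare their averages over $m$ query points by permutation. The consistency theorem for the LOTTERY test of Tian et al. (2026) concerns one fixed alternative. It assumes that some score already detects this alternative, and that the held-out and query samples have proportional sizes. We remove both assumptions and determine, up to constants, the smallest departure that such tests detect uniformly. In three standard models, this radius is the unrestricted testing rate plus the rate for *estimating* the distribution from $m\sqrt L$ samples. Over Sobolev balls it equals $m^{-2s/(4s+d)}+(m\sqrt L)^{-s/(2s+d)}$. For discrete data we find it both in the worst case and for each individual reference distribution. Explicit Gaussian scores attain these rates. The matching lower bound holds for every learner and every weighting, with no boundedness, moment or smoothness condition on the scores.

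## 1 Introduction

A monitoring system typically stores many observations from normal operation and receives new ones in small batches. Deciding whether a batch has shifted is a two-sample problem with very unequal sample sizes. Tian et al. (2026) proposed LOTTERY for this setting. It learns reference-dependent representations (RDRs), which are real-valued scores, without looking at the batch. It then calibrates a weighted sum of their squared mean shifts by permutation.

**Related works.** Unrestricted testing rates are known for smooth densities (Ingster, 1987; Schrab et al., 2023), for discrete distributions with unequal sample sizes (Bhattacharya & Valiant, 2015; Diakonikolas & Kane, 2016), and for each known discrete reference (Valiant & Valiant, 2017). Permutation tests attain the worst-case rates (Kim et al., 2022), even in near-linear time for smooth densities (Choi et al., 2026). Wei et al. (2026) give the asymptotics of the maximum mean discrepancy (MMD) for non-proportional samples. These results do not limit the number of features.

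Closest to our question, Choi & Kim (2024) show that a fixed number of random Fourier features is inconsistent, and that $m^{4d/(4s+d)}$ of them suffice for the Sobolev minimax rate. Liu et al. (2018) find the projection dimension needed by a ridge regression test. Trade-offs based on random projections also arise under communication constraints (Acharya et al., 2020; Szabó et al., 2023), where the lower bounds use the limited number of transmitted bits. We know of no earlier sharp rate for arbitrary real-valued scores.

**The consistent-representation bottleneck.** Theorem 6.2 of Tian et al. (2026) assumes a score whose mean changes under the alternative. A learner that never sees the query cannot know which score this should be.

This raises the question: *how small a departure can $L$ reference-only scores detect, and which scores achieve this?*

**A resampling viewpoint.** We show that such a test cannot distinguish a distribution from the empirical measure of $N$ of its own draws once $N\gg m\sqrt L$. Estimation error at sample size $m\sqrt L$ is therefore a barrier to detection. In the models we study, it is the only new barrier.

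**Contributions.** First, we prove a finite-sample power bound for any RDR family, which gives consistency at every ratio of sample sizes. Second, we establish the resampling barrier on an arbitrary sample space. Third, we construct scores that match it, which yields the optimal rate for every $L$.

**Overview.** Section 2 fixes notation and Section 3 explains the obstacles. Section 4 defines the tests, and Section 5 states the results. All proofs are in Appendix A.

## 2 Preliminaries

**Asymmetric Two-sample Testing.** We observe independent samples $X\sim P^n$ and $Y\sim Q^m$ and test $P=Q$. The reference is split into $X^{\rm tr},X^{\rm cal},X^{\rm hold}$, of sizes $n_{\rm tr},n_{\rm cal},n_{\rm hold}$. We write $\bar f(S)$ for the average of $f$ over a batch $S$.

**Pooled Permutation.** Let $U=X^{\rm hold}\cup Y$, and let $S_1,\dots,S_B$ be independent uniform size-$m$ subsets of $U$. Given a statistic $T$, the test rejects when
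$$\mathsf p=\frac{1+\#\{b:T(S_b)\ge T(Y)\}}{B+1}\le\alpha .$$
This is equivalent to the quantile rule of Tian et al. (2026). If $T$ is chosen independently of $U$ and $P=Q$, exchangeability gives $\Pr(\mathsf p\le t)\le t$ for all $t\ge0$ (Hemerik & Goeman, 2018). We assume $\alpha(B+1)\ge1$.

**The LOTTERY Statistic.** Let $\mathcal F$ consist of $L$ scores learned from $X^{\rm tr}$. Let $\hat\sigma_f>0$ be their regularized calibration standard deviations, and let $w_f>0$ be weights computed from $(X^{\rm tr},X^{\rm cal})$. Put $\Phi=(\sqrt{w_f}\,f/\hat\sigma_f)_{f\in\mathcal F}$ and
$$T(S)=\|\bar\Phi(S)-\bar\Phi(X^{\rm cal})\|^2-\bar g(S)/m. \tag{1}$$
LOTTERY is the case $g=0$. We call the case $g=\|\Phi\|^2$ *debiased* LOTTERY.

**Separation Radius.** Fix a class of pairs $(P,Q)$, a distance and $\beta\in(0,1)$. The radius of a test is the infimum of all $\epsilon$ such that its power is at least $1-\beta$ at every pair in the class at distance at least $\epsilon$. Power is averaged over all randomness, including that of the learner.

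## 3 Motivation

### 3.1 Limitations of a Fixed Family

Matching the means of $L$ fixed scores imposes only $L$ linear constraints on $Q$. In a rich model, many distributions $Q\ne P$ satisfy them, so a fixed family cannot contain a consistent score for every alternative. We therefore draw the scores at random.

### 3.2 Can Better Scores Avoid the Loss?

An information-theoretic argument cannot answer this question. On the positive integers, the batch sum of the single score $f(i)=(m+1)^i$ determines the whole query histogram. A Gaussian approximation is also unavailable, since scores may be heavy-tailed and may depend on $m$. A lower bound must instead use the quadratic form of the aggregation.

## 4 Learning a Limited Number of Reference-Only Scores

### 4.1 Tests of Rank $L$

**Definition 4.1.** A *rank-$L$ reference-only test* is a pooled permutation test with statistic
$$T(S)=\Psi_0\Big(\sum_{z\in S}\Phi(z),\sum_{z\in U\setminus S}\Phi(z)\Big)+\sum_{z\in S}g_0(z).$$
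Here $\Phi:\mathcal X\to\mathbb R^L$ and $g_0:\mathcal X\to\mathbb R$ are measurable, and $\Psi_0$ is a polynomial of degree at most two. All three may depend arbitrarily on $(X^{\rm tr},X^{\rm cal})$ and on external randomness. Each observation may carry an independent uniform mark in $[0,1)$, which the scores can use.

This class contains (1) for all scores and weights. Taking $X^{\rm hold}=X$, it also contains the biased and unbiased MMD permutation tests with $L$ real random features.

### 4.2 Gaussian RDRs

Let $\kappa(x,y)=\sum_j\phi_j(x)\phi_j(y)$ be a bounded kernel, possibly learned from $X^{\rm tr}$. Draw $L$ independent scores of the form $f=\sum_jG_j\phi_j$, with i.i.d. standard normal $G_j$. The series converges almost surely at each point, and we set $f=0$ where it does not.

Take $w_f=\hat\sigma_f^2/L$. Then $\Phi=L^{-1/2}(f_1,\dots,f_L)$, which is independent of $X^{\rm cal}$.

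### 4.3 Families of Kernels

Throughout, $K=\lceil m\sqrt L\rceil$.

**Smooth RDR.** On $\mathbb R^d$, take $\kappa(x,y)=\exp(-\|x-y\|^2/2\lambda^2)$.

**Flattened RDR.** On $\{1,\dots,k\}$, let $Z_i$ count symbol $i$ among the first $n'=n_{\rm tr}\wedge k$ training points. Use the mark to split symbol $i$ into $1+Z_i$ equally likely cells. Let $\kappa$ be the indicator that two points share a cell. This is the flattening of Diakonikolas & Kane (2016).

**Instance-Adaptive RDR.** On $\mathbb N$, let $\hat p$ be the empirical distribution of $K$ training points. For a partition $\mathbb N=\{i_0\}\cup H\cup G$ with $H$ finite, define
$$\mathcal C(\hat p;i_0,H)=\hat p(G)+\frac{S_1}{\sqrt K}+\frac{S_2^{3/4}}{\sqrt m}+\frac{\sqrt{|H|+1}}{m},\qquad S_1=\sum_{i\in H}\hat p_i^{1/2},\quad S_2=\sum_{i\in H}\hat p_i^{2/3}.$$
Choose a minimizing partition. It exists and has $H\subseteq\operatorname{supp}\hat p$, since moving an unseen symbol from $H$ to $G$ lowers the cost. Set
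$$v_i=\frac{\hat p_i^{1/2}}{S_1}+\frac{\hat p_i^{2/3}}{S_2}+\frac1{|H|}\quad(i\in H),\qquad \kappa(x,y)=\sum_{i\in H}\frac{\mathbf 1\{x=y=i\}}{v_i}+\mathbf 1\{x,y\in G\}.$$
The $2/3$ power and the merged tail come from Valiant & Valiant (2017). The square-root term compensates for having only $L$ scores.

## 5 Theoretical Analysis

We begin with an arbitrary family. Condition on the learner's output and on $X^{\rm cal}$. Assume that $\Phi$ is square-integrable and $g$ is integrable under $P$ and $Q$. Let $\mu_P,\mu_Q$ and $\Sigma_P,\Sigma_Q$ be the means and covariances of $\Phi$. Put
$$\Delta=\mu_Q-\mu_P,\qquad\Sigma=\Sigma_P+\Sigma_Q,\qquad e=\bar\Phi(X^{\rm cal})-\mu_P,\qquad\nu=m\wedge n_{\rm hold},$$
$$\omega=\mathbb E_{x\sim P,\,y\sim Q}\big|\|\Phi(y)-\mu_Q\|^2-g(y)-\|\Phi(x)-\mu_P\|^2+g(x)\big|.$$

**Theorem 5.1 (Finite-sample power).** *If $\Delta\ne0$ and $\langle e,\Delta\rangle\le\|\Delta\|^2/4$, the conditional type II error of the test based on (1) is at most*
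$$\frac C\alpha\left(\frac{\|\Sigma\|_F+\omega}{\nu\|\Delta\|^2}+\frac{\langle e,\Sigma e\rangle}{\nu\|\Delta\|^4}+\exp(-\nu/16)\right),$$
*where $C$ is an absolute constant.*

**Corollary 5.2.** *Fix a finite family $\mathcal F$ of square-integrable scores, one of which has different means under $P$ and $Q$. Suppose the ratios of the numbers $w_f/\hat\sigma_f^2$ are bounded in probability. Then the power of LOTTERY tends to one whenever $\min(m,n_{\rm hold},n_{\rm cal})\to\infty$.*

The proof of Theorem 6.2 in Tian et al. (2026) holds the weights fixed, lets $n_{\rm cal}\to\infty$, and requires $n_{\rm hold}/m$ to have a finite positive limit. The corollary drops this last requirement. In particular, it covers $n_{\rm hold}\gg m$.

The next result limits every learner.

**Theorem 5.3 (Resampling barrier).** *Let $P=\int P_\zeta\,\pi(d\zeta)$ be any mixture. Draw $\zeta_1,\dots,\zeta_N$ independently from $\pi$, and put $Q_N=N^{-1}\sum_tP_{\zeta_t}$. For all $n,m,B$ and $\alpha$, every rank-$L$ reference-only test satisfies*
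$$\mathbb E\big[\mathrm{Power}(P,Q_N)\big]\le\alpha+C\left(\frac{m\sqrt L}{N}\right)^{1/28},$$
*where $C$ is an absolute constant. This holds even if the learner knows $P$, $\pi$ and the family $(P_\zeta)$.*

To state the main result, let $\varepsilon_L$ be the infimum of the radii of all rank-$L$ reference-only tests. For a distribution $p$ on $\mathbb N$, labelled so that $p_1\ge p_2\ge\cdots$, define
$$\mathrm{est}_K(p)=\sum_{i\ge2}\min\Big(p_i,\sqrt{p_i/K}\Big),\qquad \mathrm{tst}_m(p)=\frac1m+\inf_{t\ge1}\Big\{\sum_{i>t}p_i+\frac1{\sqrt m}\Big(\sum_{i=2}^tp_i^{2/3}\Big)^{3/4}\Big\}.$$
Up to constants, the first is the expected $\ell_1$ error of the empirical distribution of $K$ points (cf. Berend & Kontorovich, 2013). The second is the testing radius of Valiant & Valiant (2017).

**Theorem 5.4 (Sharp rates).** *Fix $\alpha,\beta\in(0,1/3]$. The following hold for all $m,L\ge1$ and $n\ge3m$.*

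*(a) Fix $s,M,R>0$. Consider densities $p,q\le M$ on $\mathbb R^d$ with*
$$|p-q|_s^2:=(2\pi)^{-d}\int\|u\|^{2s}|\widehat{p-q}(u)|^2du\le R^2.$$
*In $L^2$ distance,*
$$\varepsilon_L\asymp(m\sqrt L)^{-s/(2s+d)}+m^{-2s/(4s+d)}.$$
*LOTTERY with smooth RDRs attains this rate.*

*(b) Consider all pairs of distributions on $k\ge2$ symbols. In $\ell_1$ distance,*
$$\varepsilon_L\asymp1\wedge\left(\frac{k}{m\sqrt{\min(L,n,k)}}\right)^{1/2}.$$
*LOTTERY with flattened RDRs attains this rate.*

*(c) Suppose $n\ge3K$. For every reference $p$ on $\mathbb N$, with $q$ unrestricted, in $\ell_1$ distance,*
$$\varepsilon_L\asymp\mathrm{est}_K(p)+\mathrm{tst}_m(p).$$
*Debiased LOTTERY with instance-adaptive RDRs attains this rate for all $p$ simultaneously, without knowing $p$.*

*The constants depend only on $\alpha,\beta$, and in (a) also on $s,d,M,R$.*

**Discussion.** By (a), $L\gtrsim m^{2d/(4s+d)}$ scores are necessary and sufficient for the unrestricted minimax rate. This is the square root of the feature count in Choi & Kim (2024). It equals the number of bins in Ingster's test on a cube, so no feature learning from reference data can reduce that number. With bounded $L$, testing is as hard as density estimation.

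By (b), one reference-only score needs $m\asymp k$ queries at constant distance, however large $n$ is. One classifier trained on both samples needs only order $k^{2/3}$ points from each (Gerber et al., 2023). Leaving the query out of training therefore has a polynomial cost, which must be paid in queries or in scores.

## 6 Conclusion

We replaced a conditional, pointwise consistency statement with matching finite-sample bounds. In the three models studied, $L$ reference-only scores reach the estimation accuracy of $m\sqrt L$ samples, until the unrestricted testing rate takes over.

We have not optimized the exponent $1/28$ or the dependence on $\alpha,\beta$. The bandwidth in (a) uses $s$. Non-quadratic aggregation and features learned from the pooled sample lie outside Definition 4.1.

## References

- Acharya, J., Canonne, C., Tyagi, H. Inference under information constraints I, II. *IEEE Trans. Inf. Theory*, 2020.
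- Alon, N. Problems and results in extremal combinatorics I. *Discrete Math.*, 2003.
- Berend, D., Kontorovich, A. A sharp estimate of the binomial mean absolute deviation with applications. *Statist. Probab. Lett.*, 2013.
- Bhattacharya, B., Valiant, G. Testing closeness with unequal sized samples. *NeurIPS*, 2015.
- Chan, S., Diakonikolas, I., Valiant, G., Valiant, P. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.
- Choi, I., Kim, I. Computational-statistical trade-off in kernel two-sample testing with random Fourier features. arXiv:2407.08976, 2024.
- Choi, I., Pandey, S., Sarkar, P. Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470, 2026.
- Costello, K., Tao, T., Vu, V. Random symmetric matrices are almost surely nonsingular. *Duke Math. J.*, 2006.
- Diakonikolas, I., Kane, D. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
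- Esseen, C.-G. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 1968.
- Gerber, P., Han, Y., Polyanskiy, Y. Minimax optimal testing by classification. *COLT*, 2023.
- Giné, E., Latała, R., Zinn, J. Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*, 2000.
- Hemerik, J., Goeman, J. Exact testing with random permutations. *TEST*, 2018.
- Ingster, Y. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.*, 1987.
- Kim, I., Balakrishnan, S., Wasserman, L. Minimax optimality of permutation tests. *Ann. Statist.*, 2022. arXiv:2003.13208.
- Liu, M., Shang, Z., Cheng, G. Nonparametric testing under random projection. arXiv:1802.06308, 2018.
- Peres, Y. Noise stability of weighted majority. arXiv:math/0412377, 2004.
- Schrab, A., Kim, I., Albert, M., Laurent, B., Guedj, B., Gretton, A. MMD aggregated two-sample test. *JMLR*, 2023.
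- Szabó, B., Vuursteen, L., van Zanten, H. Optimal high-dimensional and nonparametric distributed testing under communication constraints. *Ann. Statist.*, 2023.
- Tian, X., Zhou, Z., Peng, L., Liu, F. LOTTERY: Learning from reference-only samples in two-sample testing under size asymmetry. arXiv:2606.08460, 2026.
- Valiant, G., Valiant, P. An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.*, 2017.
- Wei, A., Jalali, M., Sutherland, D. J. Maximum mean discrepancy with unequal sample sizes via generalized U-statistics. *TMLR*, 2026.

## A Proofs of Theoretical Analysis

Constants $c,C$ may change from line to line. Auxiliary notation is local to each proof.

### A.1 Detailed Proofs of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* Non-rejection requires $T(S_b)\ge T(Y)$ for at least $\lfloor\alpha(B+1)\rfloor\ge\alpha B/2$ indices $b$. By Markov's inequality, it has probability at most $(2/\alpha)\Pr(T(S)\ge T(Y))$, where $S$ is a uniform subset.

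The count $r=|Y\setminus S|$ is hypergeometric with mean at least $\nu/2$. Chernoff's bound gives $\Pr(r<\nu/4)\le\exp(-\nu/16)$. Fix the indices of $S$, with $r\ge\nu/4$.

Let $W_1,W_2,W_3$ be the centered sums of $\Phi$ over $Y\setminus S$, $S\setminus Y$ and $S\cap Y$. Expanding the squares gives
$$\begin{aligned}m^2\big(T(Y)-T(S)\big)={}&r(2m-r)\|\Delta\|^2-2rm\langle e,\Delta\rangle\\&+2\langle\Delta,mW_1-(m-r)W_2+rW_3\rangle-2m\langle e,W_1-W_2\rangle\\&+\|W_1\|^2-\|W_2\|^2+2\langle W_1-W_2,W_3\rangle-\sum_{Y\setminus S}g+\sum_{S\setminus Y}g.\end{aligned}$$
The first line is at least $rm\|\Delta\|^2/2$. The second is centered, with variance at most $Crm^2(\|\Sigma\|_F\|\Delta\|^2+\langle e,\Sigma e\rangle)$.

In the third line, the inner products between distinct observations are centered and uncorrelated. Their total variance is at most $Crm\|\Sigma\|_F^2$. The remaining terms form $r$ pairs, whose sum has expected absolute value at most $r\omega$.

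Chebyshev's and Markov's inequalities now bound $\Pr(T(S)\ge T(Y))$ by
$$C\left(\frac{\|\Sigma\|_F}{r\|\Delta\|^2}+\frac{\langle e,\Sigma e\rangle}{r\|\Delta\|^4}+\frac{\|\Sigma\|_F^2}{rm\|\Delta\|^4}+\frac{\omega}{m\|\Delta\|^2}\right).$$
The third term is at most the square of the first. It can be absorbed, because the claim is trivial when the first exceeds one. ∎

*Proof of Corollary 5.2.* Put $\lambda_f=w_f/\hat\sigma_f^2$. Then
$$\|\Delta\|^2\ge c\min_f\lambda_f,\qquad \|\Sigma\|_F+\omega\le2\operatorname{tr}\Sigma\le C\max_f\lambda_f.$$
The law of large numbers gives $\|e\|^2/\max_f\lambda_f\to0$ in probability. Hence Theorem 5.1 applies with probability tending to one, and its bound tends to zero in probability. Bounded convergence completes the proof. ∎

### A.2 Detailed Proofs of Theorem 5.3

We use the inequality of Esseen (1968). For independent real variables $Z_i$ with independent copies $Z_i'$, and for $t>0$ and $\lambda\ge1$,
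$$\sup_z\Pr\Big(\Big|\sum_iZ_i-z\Big|\le\lambda t\Big)\le C\lambda\Big(\sum_i\mathbb E\Big[1\wedge\frac{(Z_i-Z_i')^2}{t^2}\Big]\Big)^{-1/2}. \tag{2}$$
If $Z_i$ is symmetric, the $i$th expectation is at least $\frac12\Pr(|Z_i|\ge t)$.

The first lemma is the source of the factor $\sqrt L$. It is a truncated, probabilistic form of the classical trace–rank inequality (see Alon, 2003).

**Lemma A.1.** *Let $\gamma(x,x')=\langle\phi(x),\psi(x')\rangle$, where $\phi,\psi$ take values in $\mathbb R^r$. Let $(\xi_i,\xi_i')$ be i.i.d. pairs, with arbitrary dependence within a pair. If $\rho=\mathbb E[1\wedge\gamma(\xi_1,\xi_2')^2]$, then*
$$\mathbb E[1\wedge|\gamma(\xi_1,\xi_1')|]\le3\sqrt{r\rho}.$$

*Proof.* Form the matrix $(\gamma(\xi_i,\xi_j'))_{i,j\le k}$. Delete row and column $i$ whenever row $i$ has an off-diagonal entry of modulus greater than one. The expected number of deleted indices is at most $k(k-1)\rho$. The Frobenius norm $O$ of the remaining off-diagonal part satisfies $\mathbb EO^2\le k^2\rho$.

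Multiply each remaining row by a number in $[-1,1]$ so that its diagonal entry becomes $1\wedge|\gamma(\xi_i,\xi_i')|$. The resulting matrix has rank at most $r$. If $t$ is its trace, its squared Frobenius norm is at most $t+O^2$. Thus $t^2\le r(t+O^2)$, which gives $t\le r+\sqrt r\,O$.

Restoring the deleted indices and taking expectations,
$$\mathbb E[1\wedge|\gamma(\xi_1,\xi_1')|]\le(k-1)\rho+r/k+\sqrt{r\rho}.$$
Take $k=\lceil\sqrt{r/\rho}\rceil$, or let $k\to\infty$ if $\rho=0$. ∎

The second lemma replaces moment assumptions by a quantile. It uses row and column truncation of the kind familiar for U-statistics (Giné et al., 2000).

**Lemma A.2.** *Let $h$ be bilinear. Let $(\xi_i)_{i\le k}$ and $(\xi_j')_{j\le k'}$ be independent i.i.d. samples of symmetric vectors, and put $F=\sum_{i,j}h(\xi_i,\xi_j')^2$. Suppose $\Pr(F>\eta t^2)\le\eta$, where $0<\eta\le1/4$ and $t>0$. Then there are symmetric sets $\mathcal D,\mathcal D'$ such that, with $\gamma(x,x')=t^{-1}h(x,x')\mathbf 1_{\mathcal D}(x)\mathbf 1_{\mathcal D'}(x')$,*
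$$\Pr(\xi_1\notin\mathcal D)\le\frac{4\eta}k,\qquad\Pr(\xi_1'\notin\mathcal D')\le\frac{4\eta}{k'},\qquad\mathbb E[1\wedge\gamma(\xi_1,\xi_1')^2]\le\frac{40\eta}{kk'}.$$

*Proof.* Rescale so that $t=1$. Let $\mathcal D=\{x:\Pr(\sum_jh(x,\xi_j')^2>1)\le1/2\}$, and define $\mathcal D'$ analogously. Then $\Pr(\text{some }\xi_i\notin\mathcal D)\le2\Pr(F>1)\le2\eta$. Hence $k\Pr(\xi_1\notin\mathcal D)\le-\log(1-2\eta)\le4\eta$, and likewise for $\mathcal D'$.

Put $u=1\wedge\gamma^2$. For every $x$, the sum $\sum_ju(x,\xi_j')$ is at most one with probability at least $1/2$. Its variance is at most its mean, so Chebyshev's inequality forces the mean to be at most $4$. The same holds for columns.

Let $F'=\sum_{i,j}u(\xi_i,\xi_j')\le F$ and $\mu=\mathbb EF'$. The row and column bounds give $\mathbb EF'^2\le\mu^2+9\mu$. By Cauchy–Schwarz,
$$\mu\le\eta+\sqrt{\eta(\mu^2+9\mu)}\le\eta+\mu/2+3\sqrt{\eta\mu}.$$
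Therefore $\mu\le(3+\sqrt{11})^2\eta\le40\eta$. ∎

**Coupling.** Draw $y_1,\dots,y_m$ i.i.d. from $P$, and independent uniform labels $I_1,\dots,I_m\in\{1,\dots,N\}$. Let $J$ be the set of indices whose label is shared with another index.

For $j\notin J$, put $\tilde y_j=y_j$. For $j\in J$, draw $\tilde y_j$ from $P_{\zeta_{I_j}}$, conditionally independently, using fresh i.i.d. variables $\zeta_t\sim\pi$. Then $\tilde Y$ has law $\mathbb E[Q_N^m]$. Given the labels, distinct label classes are independent, and each $\tilde y_j$ has law $P$.

The next proposition is a noise-stability statement in the spirit of Peres (2004). Here the noise creates dependence between coordinates, which is why the dimension enters.

**Proposition A.3.** *Partition $\{1,\dots,m\}$ into $G_1,G_2$, and let $b(j)$ be the block containing $j$. For measurable $a_1,a_2:\mathcal X\to\mathbb R^r$, put $V=\sum_ja_{b(j)}(y_j)$ and $\tilde V=\sum_ja_{b(j)}(\tilde y_j)$. Every polynomial $\Psi$ of degree at most two satisfies*
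$$\Pr\big(\operatorname{sgn}\Psi(V)\ne\operatorname{sgn}\Psi(\tilde V)\big)\le C(m\sqrt r/N)^{1/14},$$
*where $\operatorname{sgn}0=0$.*

*Proof.* Put $\eta=(m\sqrt r/N)^{1/14}$. We may assume $\eta\le1/4$. Write $\Psi(v)=h(v,v)+\text{affine}$, with $h$ symmetric and bilinear. Set
$$\ell=\lceil\eta^{-10}\rceil,\qquad m_b=|G_b|,\qquad k_b=\lfloor m_b/(2\ell)\rfloor.$$
Call block $b$ *active* if $k_b\ge1$. Active blocks have $m_b\le8\eta^{-10}k_b$, and inactive blocks have $m_b\le4\eta^{-10}$.

**Step 1: Few labels are shared.** Let $M_{bb'}$ count the ordered pairs of distinct indices in $G_b\times G_{b'}$ with equal labels. Put $M_b=M_{b1}+M_{b2}$. Then
$$\mathbb EM_b\le\eta^{14}m_b,\qquad\mathbb EM_{bb'}\le m_bm_{b'}/N\le\eta^{14}\sqrt{m_bm_{b'}/r}.$$
By Markov's inequality, with probability at least $1-C\eta$,
$$M_b\le\eta^3k_b,\qquad M_{bb'}\le\eta^3\sqrt{k_bk_{b'}/r}\qquad\text{for all }b,b'. \tag{3}$$
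For an inactive block, this says that $M_b=0$.

Fix labels satisfying (3). If no block is active, then $V=\tilde V$ and we are done. Otherwise, since $|J\cap G_b|\le M_b$, we can choose $J\cap G_b\subseteq J_b\subseteq G_b$ with $|J_b|=k_b$. Put $J'=J_1\cup J_2$.

Draw fresh $y_j^*\sim P$ for $j\in J'$. Let $V^*$ be $V$ with these points substituted for the $y_j$. For $j\in J'$, define
$$\varphi_j(y)=\Psi\big(V^*+a_{b(j)}(y)-a_{b(j)}(y_j^*)\big)-\Psi(V^*),\qquad\tilde\xi_j=a_{b(j)}(\tilde y_j)-a_{b(j)}(y_j^*).$$
Then $\Psi(\tilde V)=\tilde\Lambda+\tilde{\mathcal R}$, where
$$\tilde\Lambda=\Psi(V^*)+\sum_{j\in J'}\varphi_j(\tilde y_j),\qquad\tilde{\mathcal R}=\sum_{j\ne j'\in J'}h(\tilde\xi_j,\tilde\xi_{j'}).$$
Using $y_j$ in place of $\tilde y_j$ gives $\Psi(V)=\Lambda+\mathcal R$ in the same way.

**Step 2: The interactions are small.** Fix active blocks $b,b'$. Let $F$ be as in Lemma A.2, with sample sizes $k_b,k_{b'}$. The two laws are those of $a_b(y)-a_b(y^*)$ and $a_{b'}(y)-a_{b'}(y^*)$, for independent $y,y^*\sim P$. Put
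$$\tau_{bb'}=\inf\{t\ge0:\Pr(F>\eta t^2)\le\eta\}.$$
Take $t>\tau_{bb'}$, and let $\gamma$ be given by the lemma. Its truncated second moment satisfies $\rho\le40\eta/(k_bk_{b'})$.

Outside an event of probability $8\eta$, the $J_b\times J_{b'}$ part of $\tilde{\mathcal R}$ equals $t\sum_{j\ne j'}\gamma(\tilde\xi_j,\tilde\xi_{j'})$. We split this sum by labels.

For pairs with equal labels, Lemma A.1 and (3) give
$$\mathbb E\sum(1\wedge|\gamma|)\le3M_{bb'}\sqrt{r\rho}\le C\eta.$$
Their sum therefore has modulus at most one, except with probability $C\eta$.

Among pairs with different labels, some term has $|\gamma|>1$ with probability at most $k_bk_{b'}\rho\le40\eta$. Otherwise we may replace $\gamma$ by $\gamma\mathbf 1\{|\gamma|\le1\}$, which is odd in each argument. For distinct label classes $A,A'$, let $\Gamma_{AA'}$ be the truncated sum over $(A\cap J_b)\times(A'\cap J_{b'})$.

Each $\tilde\xi_j$ is symmetric, so $\Gamma_{AA'}$ has conditional mean zero given the variables of either class. Terms belonging to different unordered pairs of classes are thus uncorrelated. Since $\sum_A|A\cap J_b|^2=k_b+M_{bb}\le2k_b$,
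$$\mathbb E\Big(\sum_{A\ne A'}\Gamma_{AA'}\Big)^2\le2\rho\sum_A|A\cap J_b|^2\sum_{A'}|A'\cap J_{b'}|^2\le320\eta.$$

Consequently, the $J_b\times J_{b'}$ part has modulus at most $2t$, except with probability $C\eta$. Let $t\downarrow\tau_{bb'}$, and let $\tau$ be the largest $\tau_{bb'}$ over active blocks. The same argument with singleton classes applies to $\mathcal R$. Thus
$$\Pr(|\mathcal R|\vee|\tilde{\mathcal R}|>8\tau)\le C\eta. \tag{4}$$

**Step 3: The polynomial dominates the interactions.** We claim that
$$\Pr(|\Psi(V)|<80\tau)\le C\eta. \tag{5}$$
This is trivial if $\tau=0$. Otherwise let $b,b'$ attain $\tau$, and put $t_0=\sqrt\eta\,\tau$. The definition of $\tau$ gives $\Pr(F\ge t_0^2)\ge\eta$.

Choose disjoint subsets of $G_b$ and $G_{b'}$, of sizes $\ell k_b$ and $\ell k_{b'}$. This is possible even when $b=b'$. We use decoupling as in Costello et al. (2006). Resample neither, either or both of these subsets, which gives four values of $\Psi$. By two applications of Cauchy–Schwarz, all four have modulus below $80\tau$ with probability at least $\Pr(|\Psi(V)|<80\tau)^4$. Their mixed difference is $2h(\Xi,\Xi')$, so
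$$\Pr(|\Psi(V)|<80\tau)^4\le\Pr(|h(\Xi,\Xi')|\le160\tau). \tag{6}$$
Here $\Xi=\sum_{i\le\ell}\Xi_i$ and $\Xi'=\sum_{i\le\ell}\Xi_i'$, with all summands independent. The variables $\Xi_i$ and $\Xi_i'$ are distributed as the sums of the two samples that define $F$.

By symmetry, we may multiply the members of those two samples by independent signs. Over these signs, $h(\Xi_1,\Xi_1')$ has second moment $F$ and fourth moment at most $9F^2$. The Paley–Zygmund inequality gives $\Pr(|h(\Xi_1,\Xi_1')|\ge t_0/2)\ge\eta/16$. Hence the set
$$\mathcal A=\{x:\Pr(|h(x,\Xi_1')|\ge t_0/2)\ge\eta/32\}$$
satisfies $\Pr(\Xi_1\in\mathcal A)\ge\eta/32$.

For $x\in\mathcal A$, inequality (2) gives $\Pr(|h(x,\Xi')|\le t_0)\le C/\sqrt{\eta\ell}$. Average over the law of $\Xi_1$ conditioned on $\mathcal A$, and apply Markov's inequality. Outside an event of probability $C/\sqrt{\eta\ell}$, this yields
$$\Pr(|h(\Xi_1,\Xi')|>t_0\mid\Xi')\ge\eta/64.$$
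Now apply (2) conditionally on $\Xi'$, with $t=t_0$ and $\lambda=160/\sqrt\eta$. The right side of (6) is at most $C/(\eta\sqrt\ell)\le C\eta^4$. This proves (5).

**Step 4: The additive part is stable.** Let $\mathbb E^*$ and $\Pr^*$ denote conditioning on $(y_j^*)_{j\in J'}$ and $(y_j)_{j\notin J'}$. This fixes the functions $\varphi_j$. For fresh independent $y,y'\sim P$, set
$$\theta_j(t)=\mathbb E^*\Big[1\wedge\frac{(\varphi_j(y)-\varphi_j(y'))^2}{t^2}\Big],\qquad\theta_j(0)={\Pr}^*(\varphi_j(y)\ne\varphi_j(y')).$$
These functions are continuous on $[0,\infty)$ and decrease to zero. Let $\sigma$ be the least $t\ge0$ with $\sum_{j\in J'}\theta_j(t)\le\eta^{-2}$.

If $\sigma>0$, equality holds, and (2) gives $\Pr^*(|\Lambda|<2\sigma)\le C\eta$. The same bound is trivial if $\sigma=0$.

Next, $\tilde\Lambda-\Lambda=\sum_{j\in J}(\varphi_j(\tilde y_j)-\varphi_j(y_j))$. Under $\Pr^*$, each summand is symmetric, and different label classes are independent. Let $A(j)$ be the class of $j$. Truncating the summands at $\sigma$ and applying Chebyshev's inequality gives
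$${\Pr}^*(|\tilde\Lambda-\Lambda|>\sigma)\le2\sum_{j\in J}|A(j)|\,\theta_j(\sigma).$$
For $\sigma=0$, this follows from a union bound.

Permuting the $y_j^*$ within a block preserves $V^*$ and $\sigma$. Hence $\mathbb E\theta_j(\sigma)\le\eta^{-2}/k_b$ for $j\in J_b$. Also $\sum_{j\in J\cap G_b}|A(j)|\le2M_b\le2\eta^3k_b$. It follows that
$$\Pr(|\tilde\Lambda-\Lambda|>|\Lambda|/2)\le C\eta. \tag{7}$$

**Step 5: Conclusion.** Outside the events in (4), (5) and (7), both remainders have modulus at most $|\Psi(V)|/10$. Then $|\Lambda|\le1.1|\Psi(V)|$, and
$$|\Psi(\tilde V)-\Psi(V)|\le(0.55+0.2)|\Psi(V)|.$$
The signs therefore agree, including when $\Psi(V)=0$. ∎

*Proof of Theorem 5.3.* Run the test on $Y$ and $\tilde Y$, using the same reference data, learner output and index subsets. Condition on these shared quantities. For one subset $S$, let $G_1$ be the query indices in $S$, and let $G_2$ be the other query indices.

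The difference $T(S)-T(Y)$ is a polynomial of degree at most two in the sums of $(\Phi,g_0)$ over $G_1$ and $G_2$. Proposition A.3 applies with $r=2L+2$. Averaging over the subsets, the two p-values satisfy
$$\mathbb E|\mathsf p-\tilde{\mathsf p}|\le\theta:=C(m\sqrt L/N)^{1/14}.$$
Since $\mathsf p$ is computed under the null,
$$\Pr(\tilde{\mathsf p}\le\alpha)\le\Pr(\mathsf p\le\alpha+\sqrt\theta)+\sqrt\theta\le\alpha+2\sqrt\theta.$$
Marks are covered by replacing $P_\zeta$ with $P_\zeta\otimes\mathrm{Unif}[0,1)$. ∎

### A.3 Detailed Proofs of Theorem 5.4: Upper Bounds

Split the reference into three parts of size at least $\lfloor n/3\rfloor$. For a kernel as in Section 4.2, put
$$D^2=\iint\kappa\,d(Q-P)\,d(Q-P),\qquad\mathcal N(P)=\frac{\mathbb E_P\kappa(x,x)}{\sqrt L}+\big(\mathbb E_{P\otimes P}\kappa(x,x')^2\big)^{1/2}.$$

**Lemma A.4.** *There is $A=A(\alpha,\beta)$ with the following property. If $D>0$ and $mD^2\ge A(\mathcal N(P)+\mathcal N(Q))$, then debiased LOTTERY with Gaussian RDRs has type II error at most $\beta/2$, given $\kappa$. If $\kappa(x,x)$ is constant, the same holds for LOTTERY.*

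*Proof.* Let $\mathsf M_P=\mathbb E_P\Phi\Phi^\top$. The Gaussian fourth-moment formula gives
$$\mathbb E\|\mathsf M_P\|_F^2=\Big(1+\frac1L\Big)\mathbb E_{P\otimes P}\kappa(x,x')^2+\frac{(\mathbb E_P\kappa(x,x))^2}L\le2\mathcal N(P)^2.$$
Since $\Sigma_P\preceq\mathsf M_P$ and $\mu_P\mu_P^\top\preceq\mathsf M_P$, we have
$$\|\Sigma_P\|_F\le\|\mathsf M_P\|_F,\qquad \mathbb E_P\big|\|\Phi-\mu_P\|^2-\|\Phi\|^2\big|\le3\|\mathsf M_P\|_F.$$
If $\kappa(x,x)\equiv\kappa_0$, then also $\mathbb E|\|\Phi(x)\|^2-\kappa_0|\le\kappa_0\sqrt{2/L}$. The same bounds hold for $Q$. In both cases of the lemma, therefore,
$$\mathbb E(\|\Sigma\|_F+\omega)\le C(\mathcal N(P)+\mathcal N(Q)).$$

Moreover, $\|\Delta\|^2\sim D^2\chi_L^2/L$, and Chernoff's bound gives $\Pr(\chi_L^2/L\le t)\le2\sqrt t$. Hence
$$\theta:=\frac{\|\Sigma\|_F+\omega}{m\|\Delta\|^2}\le A^{-1/3}$$
except with probability $CA^{-1/6}$.

Given $\Phi$, the calibration error $e$ is centered with covariance $\Sigma_P/n_{\rm cal}$, and $n_{\rm cal}\ge m$. Thus
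$$\Pr(\langle e,\Delta\rangle>\|\Delta\|^2/4\mid\Phi)\le16\theta,\qquad\frac{\mathbb E[\langle e,\Sigma e\rangle\mid\Phi]}{m\|\Delta\|^4}\le\theta^2.$$
Finally, $D^2\le2(\mathcal N(P)+\mathcal N(Q))$ forces $\nu=m\ge A/2$. Theorem 5.1 gives the claim for large $A$. ∎

*Proof of (a).* Fourier inversion, restricted to frequencies $\|u\|\le1/\lambda$, gives
$$D^2\ge c\lambda^d(\|p-q\|_2^2-\lambda^{2s}R^2).$$
The density bound gives $\mathcal N(P),\mathcal N(Q)\le L^{-1/2}+C\lambda^{d/2}$. Lemma A.4 therefore applies once
$$\|p-q\|_2^2\ge C\Big(\lambda^{2s}+\frac1{m\sqrt L\,\lambda^d}+\frac1{m\lambda^{d/2}}\Big).$$
Let $\varrho$ be the claimed rate, and take $\lambda=\varrho^{1/s}$. Each term in parentheses is then at most $\varrho^2$. ∎

*Proof of (b).* Let $p',q'$ be the distributions of the cells, and put $\epsilon=\|p-q\|_1$. There are at most $2k$ cells, so $D^2=\|p'-q'\|_2^2\ge\epsilon^2/(2k)$. Also
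$$\mathbb E\|p'\|_2^2=\sum_ip_i^2\,\mathbb E(1+Z_i)^{-1}\le1/n'.$$
Put $\ell=L\wedge n'$. Since $\|q'\|_2\le\|p'\|_2+D$, with probability at least $1-\beta/2$ we have
$$\mathcal N(P)+\mathcal N(Q)\le C/\sqrt\ell+D.$$
Suppose $\epsilon^2\ge A'k/(m\sqrt\ell)$. Then $mD^2\ge A'/(2\sqrt\ell)$. Since $\epsilon\le2$ and $\ell\le k$, we also have $mD\ge A'/3$. Lemma A.4 applies for large $A'$. The radius is at most $2$ in any case. ∎

*Proof of (c).* Put $\varrho=\mathrm{est}_K(p)+\mathrm{tst}_m(p)$, so that $m\varrho\ge1$. Let $\hat{\mathcal C}$ be the minimal cost in Section 4.3.

**Step 1: The cost is small.** Choose $t$ so that the expression inside the infimum defining $\mathrm{tst}_m(p)$ is at most $\varrho$. Then $S=\sum_{i=2}^tp_i^{2/3}$ satisfies $S^{3/2}\le m\varrho^2$. Put $k_0=\lceil m^2\varrho^2\rceil$ and
$$H_0=\{2\le i\le t\wedge(k_0+1):p_i\ge1/K\}.$$
The symbols $i>t$ have total mass at most $\varrho$. So do the symbols $i\ge2$ with $p_i<1/K$. For $k_0+1<i\le t$ we have $p_i^{2/3}\le S/k_0$, so these symbols have total mass at most $S^{3/2}/\sqrt{k_0}\le\varrho$.

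The other three terms of $\mathcal C(p;1,H_0)$ are at most $\varrho$, $\varrho$ and $\sqrt3\varrho$. The cost is concave in its first argument, so Jensen's inequality gives $\mathbb E\hat{\mathcal C}\le7\varrho$.

**Step 2: The estimation error is small.** Write $Z_i=K\hat p_i$ and $\sigma_i^2=Kp_i(1-p_i)$. The binomial law satisfies
$$\mathbb E|Z_i-Kp_i|\le2\sigma_i^2\wedge\sigma_i,\qquad\mathbb E(Z_i-Kp_i)^4\le3\sigma_i^4+\sigma_i^2,\qquad\mathbb E(1+Z_i)^{-1}\le\sigma_i^{-2}.$$
It follows that
$$\mathbb E\big[(Z_i-Kp_i)^2Z_i^{-1/2};\,Z_i\ge1\big]\le3(\sigma_i^2\wedge\sigma_i).$$
This is immediate for $\sigma_i\le1$, and follows from Cauchy–Schwarz otherwise.

Since $\sigma_1^2\le K\sum_{i\ge2}p_i$ and $x\wedge\sqrt x$ is subadditive, $\sum_i(\sigma_i^2\wedge\sigma_i)\le2K\,\mathrm{est}_K(p)$. Hence both $\|\hat p-p\|_1$ and
$$W=\sqrt K\sum_{i:\hat p_i>0}\frac{(\hat p_i-p_i)^2}{\sqrt{\hat p_i}}$$
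have expectation at most $C\varrho$. With probability at least $1-\beta/2$, all of $\hat{\mathcal C}$, $\|\hat p-p\|_1$ and $W$ are at most $\varrho'=C\varrho/\beta$. We work on this event.

**Step 3: The signal.** Merge $G$ into one symbol $*$ with $v_*=1$, and write $\|z\|_v^2=\sum_{i\in H\cup\{*\}}z_i^2/v_i$. Then $D=\|q-p\|_v$, and
$$\sum_iv_i\le4,\qquad\min_iv_i\ge(m\varrho')^{-2},\qquad\|\hat p-p\|_v^2\le\frac{S_1W}{\sqrt K}+\varrho'^2\le2\varrho'^2.$$
Put $\epsilon=\|q-p\|_1$. Since $p(G)\le2\varrho'$, Cauchy–Schwarz gives
$$\epsilon\le2\sum_{i\ne i_0}|q_i-p_i|\le2\Big(\sum_{i\in H\cup\{*\}}|q_i-p_i|+2p(G)\Big)\le4D+8\varrho'.$$
Assume $\epsilon\ge16\varrho'$. Then $D\ge\epsilon/8\ge2\varrho'$.

**Step 4: The noise.** For $r\in\{p,q\}$, we have $\|r-\hat p\|_1\le2\epsilon$ and $\|r-\hat p\|_v\le2D$. Since $\hat p_i\ge1/K$ on $H$,
$$\frac{\mathbb E_r\kappa(x,x)}{m\sqrt L}\le\frac{2S_1}K\big(S_1+\sqrt K\|r-\hat p\|_1\big)+\frac{r(G)}m\le3\varrho'(\varrho'+2\epsilon).$$
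The triangle inequality bounds the other part of $\mathcal N(r)/m$:
$$\frac1m\Big(\sum_{i\in H\cup\{*\}}\frac{r_i^2}{v_i^2}\Big)^{1/2}\le\frac{S_2^{3/2}+\hat p(G)}m+\varrho'\|r-\hat p\|_v\le2\varrho'^2+2\varrho'D.$$
Thus $\mathcal N(p)+\mathcal N(q)\le Cm\varrho'D$. Lemma A.4 applies once $\epsilon\ge C'A\varrho'$. ∎

### A.4 Detailed Proofs of Theorem 5.4: Lower Bounds

Fix $P$, and suppose a random $Q$ is admissible and $\epsilon$-separated from $P$ with probability at least $3/4$. A test whose average power is below $1/2$ then has radius at least $\epsilon$, because $1-\beta\ge2/3$. We bound the average power in two ways.

First, take $N=A_0K$ in Theorem 5.3, with $A_0$ a large integer constant. The average power is then below $1/2$.

Second, we use Ingster's argument. Let $q=p+\sum_j\pm b_j$, with independent signs and disjointly supported $b_j$ of integral zero. Then
$$1+\chi^2\big(\mathbb E[Q^m],P^m\big)=\mathbb E\Big(1+\sum_j\pm\int\frac{b_j^2}p\Big)^m\le\exp\Big(\frac{m^2}2\sum_j\Big(\int\frac{b_j^2}p\Big)^2\Big). \tag{8}$$
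If the exponent is a small enough constant, every level-$\alpha$ test has average power below $1/2$, whatever $n$ is. The bounds obtained from (8) are known, and we include their short proofs for completeness.

*Proof of (a).* Let $\psi$ be a smooth density supported in $[0,1]^d$, and put $\psi_\lambda=\lambda^{-d}\psi(\cdot/\lambda)$. Let $P_\zeta$ have density $\psi_\lambda(\cdot-\zeta)$. Let $\pi$ be uniform on a cube of volume $V=2^{d+1}\|\psi\|_\infty/M$, so that $p\le1/V\le M$. Take $\lambda=A_1N^{-1/(2s+d)}$, and let $q$ be the density of $Q_N$.

*Smoothness.* We have $\mathbb E|q-p|_s^2\le|\psi_\lambda|_s^2/N=|\psi|_s^2A_1^{-2s-d}$. Fix $A_1$ so that this is at most $R^2/12$. Then $|q-p|_s\le R$ with probability at least $11/12$.

*Boundedness.* Cover the cube by $O(\lambda^{-d})$ grid cells of side $\lambda$. If each contains at most $2N\lambda^d/V$ of the $\zeta_t$, then $q\le M$. By Chernoff's bound, this fails with probability at most $C\lambda^{-d}\exp(-N\lambda^d/(3V))$, which tends to zero as $N\to\infty$.

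*Separation.* Put $\phi_t=\psi_\lambda(\cdot-\zeta_t)-p$, so that $\|q-p\|_2^2=N^{-2}\sum_{t,t'}\langle\phi_t,\phi_{t'}\rangle$. For small $\lambda$, the diagonal part is at least $c/(N\lambda^d)$. The off-diagonal part is centered, with variance at most
$$2N^{-2}\,\mathbb E\langle\psi_\lambda(\cdot-\zeta_1),\psi_\lambda(\cdot-\zeta_2)\rangle^2\le CN^{-2}\lambda^{-d}.$$
Hence $\|q-p\|_2^2\ge c/(2N\lambda^d)$, except with probability $C\lambda^d$.

For large $A_0$, all three properties hold with probability at least $3/4$. This proves $\varepsilon_L\gtrsim K^{-s/(2s+d)}$.

For the other term, let $p$ be uniform on a cube of volume $2/M$. Divide it into $J^d$ subcubes, where $J=\lceil m^{2/(4s+d)}\rceil$. Let the $b_j$ be rescaled copies of a fixed smooth bump of integral zero, one in each subcube, with height $cJ^{-s}$. Then $\mathbb E|q-p|_s^2\le Cc^2$ and $\|q-p\|_2\asymp cJ^{-s}$. The exponent in (8) is at most $Cc^4m^2J^{-4s-d}\le Cc^4$. For small $c$ we also have $0\le q\le M$, and so $\varepsilon_L\gtrsim m^{-2s/(4s+d)}$. ∎

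*Proof of (c).* **The testing term.** Mixing $p$ with mass $c/m$ at symbol $2$ changes the law of the batch by at most $c$ in total variation. Since $p_2\le1/2$, this gives $\varepsilon_L\gtrsim1/m$.

Following Valiant & Valiant (2017), put $\delta_i=p_i\wedge\lambda p_i^{2/3}$ for $i\ge2$, ignoring zero entries. Choose $\lambda$ so that $m^2\sum_{i\ge2}\delta_i^4/p_i^2=1$. If $m^2\sum_{i\ge2}p_i^2\le1$, take $\delta_i=p_i$ instead. Write $\delta=\sum_{i\ge2}\delta_i$.

Use (8) with $b_j=c\,\delta_{2j}(\mathbf 1_{\{2j-1\}}-\mathbf 1_{\{2j\}})$. The exponent is at most $2c^4$. Since the $\delta_i$ are nonincreasing, $\|q-p\|_1\ge c\delta$. Hence $\varepsilon_L\gtrsim\delta$.

In the case $\delta_i=p_i$, the choice $t=1$ gives $\mathrm{tst}_m(p)\le1/m+\delta$. Otherwise let $t$ be the last index with $p_t>\lambda^3$, or $t=1$ if there is none. With $S=\sum_{i=2}^tp_i^{2/3}$,
$$\delta=\lambda S+\sum_{i>t}p_i,\qquad m^{-2}=\lambda^4S+\sum_{i>t}p_i^2\le\lambda^3\delta.$$
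Thus $S^3/m^2\le\delta^4$, and $\mathrm{tst}_m(p)\le1/m+2\delta$. In both cases, $\varepsilon_L\gtrsim\mathrm{tst}_m(p)$.

**The estimation term.** Apply Theorem 5.3 with point masses $P_\zeta$, so that $q$ is the empirical distribution of $N$ draws from $p$. Put $W=\sum_{i\ge2}|q_i-p_i|$. By Hölder's inequality, a centered binomial variable $Z$ with variance $\sigma^2$ satisfies
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\sigma^2\wedge\sigma}2.$$
Since $p_i\le1/2$ for $i\ge2$, we get $\mathbb EW\ge\mathrm{est}_N(p)/4$.

Replacing one draw $\zeta$ by $\zeta'$ changes $W$ by at most $(\mathbf 1\{\zeta\ne1\}+\mathbf 1\{\zeta'\ne1\})/N$. The Efron–Stein inequality gives
$$\operatorname{Var}W\le2(1-p_1)/N\le2\,\mathrm{tst}_m(p)^2.$$
The last step uses $N\ge m$, the bound $\sum_{i=2}^tp_i\le(\sum_{i=2}^tp_i^{2/3})^{3/2}$, and $\sqrt{x/m}\le x+1/m$ for the tail mass $x$.

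If $\mathrm{est}_N(p)\ge24\,\mathrm{tst}_m(p)$, Chebyshev's inequality gives $W\ge\mathrm{est}_N(p)/8$ with probability at least $3/4$. Otherwise the testing term already gives $\varepsilon_L\gtrsim\mathrm{est}_N(p)$. Since $\mathrm{est}_N(p)\ge\mathrm{est}_K(p)/A_0$, the claim follows. ∎

*Proof of (b).* Apply the preceding argument to the uniform distribution on $k$ symbols. The argument places no condition on $n$, and its alternatives are supported on these symbols. It gives
$$\varepsilon_L\gtrsim\mathrm{est}_K(p)\ge\tfrac12\big(1\wedge\sqrt{k/K}\big).$$
For the remaining terms, we use the known lower bound for unrestricted tests. When $n\ge m$, every test on $k$ symbols with both errors at most $1/3$ has $\ell_1$ radius at least
$$c\left(1\wedge\Big(\frac{k}{m\sqrt{n\wedge k}}\Big)^{1/2}\right)$$
(Chan et al., 2014; Bhattacharya & Valiant, 2015; Diakonikolas & Kane, 2016; see Kim et al., 2022, Section 8.2 of the arXiv version). The maximum of the two bounds is the claimed rate. ∎
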